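# Limited-Range Sensory Coverage by a Disc Robot Among Obstacles: Tight Efficiency Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a disc robot of radius $\rho$ that travels from $S$ to $T$ among polygonal obstacles in the plane and must observe $n$ targets with a line-of-sight sensor of range $r\ge\rho$. We compute a collision-free coverage path of length at most $(2+\epsilon)\,l_{opt}+d(S,T)$, where $l_{opt}$ is the optimal length and $d$ is travel distance. The resulting ratios, $3+\epsilon$ for paths and $2+\epsilon$ for closed tours, depend neither on the number of obstacles nor on the viewing regions, which may be thin and disconnected. For fixed $\epsilon$, the running time is polynomial when any two viewpoints of the same target are within travel distance $O(\rho)$. In arbitrary environments with $r=O(\rho)$, it is quasi-polynomial in the input size and $l_{opt}/\rho$. Both ratios are optimal: any smaller constant than $3$ or $2$ is NP-hard to achieve, even when both conditions hold. Finally, ratio $1+\epsilon$ is attainable in the same running times if the robot may exceed its range and reduce its clearance by $\epsilon\rho$.

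## I. Introduction

An inspection robot has to reach a position from which each of its targets is visible and within sensor range. In a plant room or a substation, obstacles restrict both motion and sight, and they do so differently. A target behind a railing may be visible through many gaps, none of which admits the robot.

Fourney, Burdick and Rimon [1] seek efficient planners for this task with provable bounds on path length. For a point robot among obstacles they obtain
$$l(path)\le \tfrac53\big((1+8r^2/\bar\rho^{\,2})\,l_{opt}+2rm\big)+c .$$
Here $m$ counts obstacle vertices, $\bar\rho$ measures the average size of certain viewing regions, and $c$ depends on $r$ and $\bar\rho$. The bound deteriorates as obstacles multiply and views narrow. They set aside the issue that a real robot can see places it cannot enter.

How close to optimal can such a planner come? For a point robot with unrestricted range, no constant ratio is possible unless P = NP [2]. This paper shows that the robot's size changes the answer. The free space of a disc robot is nearly convex at small scales, however fine the obstacles are. This leads to absolute constants, which we determine exactly.

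**Related work:** With unlimited range, Mitchell [3] gives an $O(\log^2 m)$ approximation for watchman routes in polygons with holes. Dumitrescu and Tóth [4] prove logarithmic hardness for observing convex obstacles. With limited range, Fekete, Mitchell and Schmidt [5] approximate a combined scan and travel cost, within a factor that depends on the ratio of the range to the shortest polygon side. Sampling-based inspection planners such as [6] aim at asymptotic optimality.

In the obstacle-free plane, Dumitrescu and Mitchell [7] give constant ratios for touring connected neighborhoods of comparable diameter. Their idea of circling a few regions in order to meet many others is used in [1] and again here. Safra and Schwartz [8] show that ratios below $2$ are NP-hard for connected neighborhoods. Our lower bound adapts their reduction from hypergraph vertex cover. We realize it by occlusion and add a parity argument for paths.

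Our routing step uses Klein's spanner and contraction method for planar graphs [9], [10]. Bateni et al. [11] give an approximation scheme for planar group Steiner tree when each group lies on a face. Our groups overlap and need not lie on faces. For arbitrary environments we guess separators of an unknown optimum, in the manner of Adamaszek and Wiese [12].

**Paper contributions and format:** Let $D$ bound the travel distance between two viewpoints of the same target. For fixed $\epsilon$, our algorithms take polynomial time if $D/\rho$ is bounded. If only $r/\rho$ is bounded, they take time quasi-polynomial in $n+m+l_{opt}/\rho$. There are three main results.

1. A collision-free coverage path of length at most $(2+\epsilon)l_{opt}+d(S,T)$ can be computed (Theorem 7).
2. With margins of $\epsilon\rho$ in range and clearance, length $(1+\epsilon)l_{opt}$ is attainable (Theorem 8). No margin is needed for occlusion.
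3. Without a range margin, ratio $3-\epsilon$ for paths and ratio $2-\epsilon$ for tours are NP-hard, already for $r=2\rho$ and $D\le5\rho$ (Theorem 10).

Section II formulates the problem and describes the free space. Section III computes a nearly optimal path that comes close to every viewing region. Sections IV and V turn it into a coverage path, without and with margins. Section VI proves the lower bounds. The appendix contains the routing algorithm for arbitrary environments.

## II. Formulation of the Disc Robot Sensory Coverage Problem

The obstacles are closed polygons with $m$ vertices in total. The robot is an open disc of radius $\rho$, with a sensor of range $r\ge\rho$ at its center. A position is *free* if its distance from the obstacles is at least $\rho$. Let $F$ be the component of free positions containing the start $S$, and let the end point $T$ lie in $F$. Write $d$ for shortest-path distance in $F$ and $l(\cdot)$ for length.

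A segment is *unobstructed* if it avoids the interiors of the obstacles. The *viewing region* of target $T_i$ is
$$V_i=\{x\in F:\ \|x-T_i\|\le r \text{ and the segment } xT_i \text{ is unobstructed}\}.$$
We assume that every $V_i$ is nonempty.

**Problem:** Compute a shortest $S$-to-$T$ path in $F$ that meets $V_1,\dots,V_n$.

Its length is $l_{opt}$. We prescribe both endpoints, so that $S=T$ gives a closed tour. In [1] the path ends at any viewpoint of the last target.

**Running times:** Let $D$ be the maximum of $\rho$ and the $d$-diameters of the $V_i$. For a point robot these diameters would be at most $2r$. For a disc robot they can be larger, for instance when a target is visible from both sides of a long railing. Put $Q=2+n+m+l_{opt}/\rho$. Each algorithm has two versions, with running times

- **(A)** $2^{\mathrm{poly}(D/(\rho\epsilon))}\,(n+m)^{O(1)}$;
- **(B)** $2^{O(\log^7 Q)}$, where the constant depends only on $r/\rho$ and $\epsilon$.

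We count operations on real numbers, including evaluations of arc length. The sets we construct are bounded by segments and circular arcs. Their overlays, and shortest paths in $F$ to them, are computed in polynomial time with arrangements and tangent graphs [13].

**Local geometry of the free space:** The first lemma says that obstacles can barely increase the perimeter of a small convex set.

**Lemma 1.** *Let $K$ be a convex body, bounded by segments and circular arcs, of diameter at most $\theta\rho$, where $\theta\le\frac12$. Each component $N$ of $K\cap F$ has connected complement, and $\partial N$ is traced by a closed walk, the* contour *of $N$. The contours have total length at most $\mathrm{per}(K)/(1-\theta)$.*

**Proof:** Suppose the complement of $N$ has a bounded component $U$. Then $U\subset K$. A non-free point of $U$ would lie in an open disc of radius $\rho$ centered on an obstacle point. This disc misses $N$, so it would lie in $U$, which is too small. Hence $U$ is free, which contradicts the maximality of $N$.

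The contour is the walk around the outside of $N$. It traverses each boundary arc once for each side on which the arc borders the complement. The sides facing out of $K$ contribute at most the length of the free part of $\partial K$.

Every other side faces non-free points of $K$. At all but finitely many points $y$ of such a side, there is an obstacle point $o$ at distance $\rho$ along the normal. Let $\phi(y)\ne y$ be the point where the segment $yo$ leaves $K$. This point is not free. Since the open $\rho$-disc about $y$ contains no obstacle point, $o$ is the unique obstacle point nearest to $\phi(y)$. Thus $\phi(y)$ determines $y$ and its side.

Piecewise, $\phi^{-1}$ is an orthogonal projection onto a line, or a radial projection onto a circle of radius $\rho$ from points at distance at least $(1-\theta)\rho$ from its center. It stretches length by at most $1/(1-\theta)$. These sides therefore contribute at most $1/(1-\theta)$ times the length of the non-free part of $\partial K$. $\square$

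**Lemma 2.** *Let $K$ be a square of side $\eta\le\rho/100$. Each component of $K\cap F$ has $d$-diameter at most $4\eta$. A subset of $K\cap F$ with pairwise $d$-distances at least $\eta$ has $O(1)$ points.*

**Proof:** Every point of a component reaches its contour by a segment of length at most $\eta/2$. The contour is shorter than $5\eta$ by Lemma 1. This proves the first claim.

For the second, let $K'$ be the concentric square of side $3\eta$. The open $d$-balls of radius $\eta/2$ about the points are disjoint and lie in $K'$. Let $x$ be one of the points, and $N$ its component in $K'\cap F$. If $\partial N$ is shorter than $\eta/4$, then $N$ does not reach $\partial K'$. In that case $N=F$ has $d$-diameter less than $\eta$, and there is only one point.

Otherwise the ball about $x$ contains either a Euclidean disc of radius $\eta/4$, or a part of $\partial N$ of length $\eta/4$. The area of $K'$ bounds the number of balls of the first kind. Lemma 1 bounds the number of the second kind. $\square$

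## III. Guide Paths with Path Length Bound

This section computes a path that comes close to every viewing region. Let $\epsilon$ be less than a small absolute constant, and let $L>0$ be an estimate of $l_{opt}$. Set
$$u=\min(\rho,L),\qquad \lambda=\epsilon u,\qquad \tau=\epsilon^2\lambda,\qquad \eta=\epsilon\tau/20 .$$
A *guide path* is an $S$-to-$T$ path in $F$ that passes within $d$-distance $\tau$ of every $V_i$. It need not observe any target. All constants in error terms such as $O(\epsilon L)$ are absolute.

**Roadmap construction:** Cover the Euclidean disc of radius $5L$ about $S$ by grid squares of side $\eta$. A *cell* is a component of the intersection of $F$ with one square. Choose a *marker* point in each cell. The *nodes* are $S$, $T$ and a maximal set of markers with pairwise $d$-distances at least $\eta$. By Lemma 2, every point of a cell is within $d$-distance $5\eta$ of a node.

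Join every two nodes at $d$-distance at most $\tau$ by their shortest path. These paths are unique: they lie in a set without holes by Lemma 1, and shortest paths in such a planar set are unique [14]. Two of them therefore meet in a point, in a common subpath, or not at all. Make the ends of these intersections into vertices. Let $G$ be the component of the resulting plane graph that contains $S$.

The *group* $A_i$ consists of the nodes $v$ with $d(S,v)\le2L$ that are within $d$-distance $\tau/2$ of the marker of some cell meeting $V_i$. We report failure if a group is empty or $T\notin G$. A *group walk* is an $S$-to-$T$ walk in $G$ that meets every group.

**Lemma 3.** *The roadmap has the following properties.*

1. *A Euclidean disc of radius $R\ge\tau$ meets $\mathrm{poly}(R/\eta)$ edges of $G$.*
2. *Every group lies in $G$, has diameter at most $\Delta=5\min(L,D)$ in $G$, and has Euclidean diameter at most $\min(4L,2r+2\tau)$.*
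3. *Every group walk is a guide path. If $L\ge l_{opt}$, some group walk has length at most $(1+\epsilon)l_{opt}$.*

**Proof:** By Lemma 2, there are $O((R/\eta)^2)$ nodes within $\tau$ of the disc. Each pair of joining paths creates at most two vertices. This gives part 1.

Consider a path $\gamma$ in $F$ between two nodes that stays within $5L$ of $S$. Sample it at intervals of length $\tau/2$, and move each interior sample to a node within $5\eta$. Consecutive nodes are at distance at most $\tau$. We obtain a walk of length at most
$$l(\gamma)+10\eta\cdot 2l(\gamma)/\tau=(1+\epsilon)\,l(\gamma).\tag{1}$$
Every point of $\gamma$ is within $\tau/4+5\eta$ of a node on this walk.

Each node of $A_i$ is within $\tau/2+4\eta\le\tau$ of $V_i$. This gives the Euclidean diameter bound and shows that group walks are guide paths. Two nodes of $A_i$ are at $d$-distance at most $\min(4L,D+2\tau)$. Their shortest paths to each other and to $S$ stay within $4L$ of $S$, so (1) gives the rest of part 2.

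Finally apply (1) to an optimal coverage path. If that path meets $V_i$ at $x$, the walk visits a node within $\tau/4+9\eta\le\tau/2$ of the marker of a cell containing $x$. This node belongs to $A_i$. $\square$

**Routing through the groups:** We use two published results on planar graphs. Both come with polynomial-time constructions.

- *Subset spanner* [9]. For every terminal set there is a subgraph that preserves distances between terminals within a factor $1+\epsilon$. Its length is $\mathrm{poly}(1/\epsilon)$ times that of a minimum Steiner tree of the terminals.
- *Contraction decomposition* [10], [15]. For every $k$, the edges can be partitioned into $k$ classes so that contracting any one class leaves treewidth $O(k)$.

**Lemma 4.** *Consider a planar graph with positive edge lengths and groups of diameter at most $\Delta$. Suppose that $\Delta=0$, or that the vertices of each ball of radius $2\Delta$ are incident with at most $b$ edges. If the shortest group walk has length $W$, one of length $W+O(\epsilon)(W+\Delta)$ can be found in $2^{\mathrm{poly}(b/\epsilon)}$ times polynomial time. For $\Delta=0$ take $b=1$.*

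**Proof:** Let $A$ be the union of the groups. If $\Delta>0$, then $A$ is covered by at most $W/\Delta+1$ balls of radius $2\Delta$ centered on an optimal walk. So in both cases
$$\Delta|A|\le(b+1)(W+\Delta).$$
The set $A\cup\{S,T\}$ has a Steiner tree of length at most $W+\Delta|A|$. Its spanner $H$ thus has length at most $\mathrm{poly}(b/\epsilon)(W+\Delta)$. In $H$, the groups have diameter at most $2\Delta$, and some group walk has length at most $(1+\epsilon)W$.

For $v\in A$, let $B_v$ be the set of vertices within $2\Delta$ of $v$ in $H$. Take a contraction decomposition $E_1,\dots,E_k$ of $H$. Say that $E_j$ *touches* $v$ if it has an edge incident with $B_v$, and define
$$c_j=2\,l(E_j)+4\Delta\cdot|\{v\in A: E_j\text{ touches }v\}| .$$
Then $\sum_jc_j\le2l(H)+4b\Delta|A|$. For a suitable $k=\mathrm{poly}(b/\epsilon)$, some class has $c_j\le\epsilon(W+\Delta)$.

Fix this class. Require the walk to visit every touched vertex, and drop the groups containing one. Each new requirement costs a detour of at most $4\Delta$.

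Take a tree decomposition of $H/E_j$ of width $O(k)$. Add each untouched $v\in A$ to all bags that meet $B_v$. The result is a tree decomposition, because $B_v$ is connected. These sets $B_v$ contain only uncontracted vertices, each in at most $b+1$ of them, so the width is $O(kb)$. Every remaining group now lies in one bag, because it is contained in $B_v$ for each of its members $v$.

The standard dynamic program now finds an optimal walk in $H/E_j$. It gives each edge multiplicity $0$, $1$ or $2$, and records for each bag the visited vertices, their degree parities and their connectivity. Each group is checked in a bag that contains it. To lift the walk to $H$, insert a spanning tree of each visited contracted component, and double some of its edges to restore the parities. This adds at most $2l(E_j)$. The final length is at most $(1+\epsilon)W+c_j$. $\square$

When $D$ is large, a group may offer alternatives that are far apart in $G$, and the spanner need not be short. The next lemma, proved in the appendix, uses only that the alternatives are close in the plane.

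**Lemma 5.** *Fix $r/\rho$ and $\epsilon$. If the shortest group walk in the roadmap has length $W$, one of length $W+O(\epsilon)(W+L)$ can be found in time $2^{O(\log^7(2+L/\rho))}\,n^{O(1)}$.*

**Proposition 6.** *Given $L$, either routing method returns a guide path or reports failure. If $L\ge l_{opt}$, it returns a guide path of length at most $l_{opt}+O(\epsilon L)$. With $Q_L=2+n+m+L/\rho$, the running times are $2^{\mathrm{poly}(D/(\rho\epsilon))}Q_L^{O(1)}$ and, for fixed $r/\rho$ and $\epsilon$, $2^{O(\log^7Q_L)}$.*

**Proof:** Combine Lemma 3 with Lemma 4 or Lemma 5. For Lemma 4, note that $\Delta/u\le5D/\rho$, so $b=\mathrm{poly}(D/(\rho\epsilon))$. $\square$

## IV. Exact Sensory Coverage with Path Length Bound

A line of sight that ends near the guide path must cross the boundary of a thin neighborhood of that path, unless the target is inside it. The crossing point is no farther from the target, so it is also a viewpoint. The algorithm therefore follows such boundaries.

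**Algorithm 1: Contour Cover.** *Input:* a guide path $\gamma$.

1. Cut $\gamma$ into at most $l(\gamma)/\lambda+1$ pieces $\sigma_j$, each of length at most $\lambda$.
2. Let $K_j$ be the closed $\tau$-neighborhood of the convex hull of $\sigma_j$. Let $N_j$ be the component of $K_j\cap F$ containing $\sigma_j$.
3. Keep one copy of each inclusion-maximal $N_j$. Splice their contours into one closed walk $C$.
4. Go from $S$ to $C$, traverse $C$, return to $S$, and take a shortest path to $T$.

**Path length bound:** The following is the main upper bound.

**Theorem 7.** *For every $\epsilon>0$, a path in $F$ from $S$ to $T$ that meets every viewing region and satisfies*
$$l(path)\le(2+\epsilon)\,l_{opt}+d(S,T)$$
*can be computed in time* (A)*, and also in time* (B)*. Its approximation ratio is at most $3+\epsilon$, and at most $2+\epsilon$ when $S=T$.*

**Proof:** *The contours observe every target.* The set $N_j$ contains all points within $d$-distance $\tau$ of $\sigma_j$. Hence each $V_i$ has a point $x$ in some retained set $N_j$. If $T_i\notin N_j$, the segment $xT_i$ meets $\partial N_j$, and the meeting point belongs to $V_i$. If $T_i\in N_j$, then $T_i$ is free. Since $N_j$ has diameter at most $\lambda+2\tau\le2\epsilon\rho<\rho\le r$, all of $N_j$ then lies in $V_i$.

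*The contours can be spliced.* Suppose two retained sets $N,N'$ intersect but have disjoint boundaries. The connected set $\partial N$ lies either inside $N'$ or outside it. In the first case, the complement of $N'$ is connected, unbounded and disjoint from $\partial N$. This gives $N\subset N'$, contrary to maximality. So $\partial N$ misses $N'$, and likewise $\partial N'$ misses $N$. Then $N\cap N'$ is a nonempty compact set with empty boundary, which is impossible.

The retained sets have connected union, since they cover $\gamma$ and each meets it. By the preceding argument, so do their contours. Closed walks with connected union can be spliced at no cost.

*Length.* The convex hull of a path has perimeter at most twice the path's length. Thus $\mathrm{per}(K_j)\le2l(\sigma_j)+2\pi\tau$, and Lemma 1 gives
$$l(C)\le\frac{2l(\gamma)+2\pi\tau\,(l(\gamma)/\lambda+1)}{1-2\epsilon}\le(2+O(\epsilon))\,l(\gamma)+O(\epsilon L).$$
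The point $S$ lies in a retained set and reaches its contour by a segment of length at most $2\epsilon L$. If $L\ge l_{opt}$, Proposition 6 bounds the total by $2l_{opt}+d(S,T)+O(\epsilon L)$.

*Choice of $L$.* Let $L_0$ be the maximum of $d(S,T)$ and the distances $d(S,V_i)$. Then $L_0\le l_{opt}\le(2n+1)L_0$. If $L_0=0$, the robot stays at $S$. Otherwise try $L=2^jL_0$ for $0\le j\le\lceil\log_2(2n+1)\rceil$, and keep the shortest output. One trial has $l_{opt}\le L\le2l_{opt}$. Rescaling $\epsilon$ gives the stated length, and Proposition 6 gives time (B).

It also gives time (A) for the trials with $L\le nD/\epsilon$. For larger $L$, choose any one point from each $V_i$ instead. Some $S$-to-$T$ path through these points has length at most $l_{opt}+2nD\le l_{opt}+2\epsilon L$. Apply Lemma 4 with $\Delta=0$ to the plane graph formed by shortest paths between these points, $S$ and $T$. The result is already a coverage path, and has length $l_{opt}+O(\epsilon L)$ when $L\ge l_{opt}$. $\square$

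## V. Sensory Coverage with Small Margins

Algorithm 1 travels along both sides of the guide path, because a line of sight may run out of range just before reaching it. With a little extra range, it suffices to cross the extension of that line. This is much cheaper.

**Algorithm 2: Dilation Cover.** *Input:* a guide path $\gamma$. Cut it as in Algorithm 1. Replace each piece $\sigma$, running from $a$ to $a'$, by the following path $\sigma^+$.

1. From $a$, go out to the circle of radius $2\epsilon\lambda$ about $a$, traverse it, and return.
2. Follow the dilated copy $a+(1+\epsilon)(\sigma-a)$.
3. Go straight to $a'$.

**Theorem 8.** *For every $0<\epsilon<1$, one can compute in time* (A)*, and also in time* (B)*, an $S$-to-$T$ path of length at most $(1+\epsilon)l_{opt}$ that keeps distance at least $(1-\epsilon)\rho$ from the obstacles and sees every target along an unobstructed segment of length at most $r+\epsilon\rho$.*

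**Proof:** Each replacement adds at most $(6+4\pi)\epsilon\lambda$ to the length. The total increase is $O(\epsilon)(l(\gamma)+\lambda)$. The path $\sigma^+$ stays within $2\lambda$ of the free point $a$, so its clearance is at least $(1-2\epsilon)\rho$.

For $z\in\sigma$ and $\|v\|\le\tau$,
$$z+v=\frac{1}{1+\epsilon}\Big(a+(1+\epsilon)(z-a)\Big)+\frac{\epsilon}{1+\epsilon}\Big(a+\frac{1+\epsilon}{\epsilon}\,v\Big).$$
The first bracket lies on the dilated copy, and the second lies inside the circle. Hence the convex hull of $\sigma^+$ contains the $\tau$-neighborhood of $\sigma$.

Each $V_i$ therefore has a point $x$ in the convex hull of some $\sigma^+$. Since $\sigma^+$ is connected, a line through $T_i$ and $x$ meets it at some point $y$. We have $\|x-y\|\le4\lambda\le4\epsilon\rho$. The segment $xy$ is unobstructed because $x$ is free. The segment $T_iy$ lies in the union of $T_ix$ and $xy$, so it is unobstructed and has length at most $r+4\epsilon\rho$.

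Choose $L$ as in Theorem 7, with the same treatment of large $L$, and rescale $\epsilon$. $\square$

**Target regions:** If a target's position is uncertain, the robot must observe a whole region, a task proposed for future work in [1]. Both algorithms extend to it.

**Corollary 9.** *Let the targets be all points of a finite union of points, segments and polygons with $n$ vertices, each target having a nonempty viewing region. Theorems 7 and 8 remain valid with an extra additive length $\epsilon\rho$, and with $Q$ in place of $n+m$ in* (A)*.*

**Proof:** For given $L$, the algorithms use the targets only through the list of distinct groups. The statement that a given cell contains a viewpoint of a point $t$ is a first-order formula with a constant number of real variables and polynomially many polynomials of bounded degree. Cylindrical algebraic decomposition [16] therefore lists all groups that occur, in polynomial time.

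Try $L=\rho,2\rho,4\rho,\dots$, and stop at the first guide path of length at most $L$. By Proposition 6, this happens with $L\le\max(\rho,4l_{opt})$. That path has length at most $l_{opt}+O(\epsilon L)$, by the stopping rule if $L<l_{opt}$ and by Proposition 6 otherwise. The analyses of Algorithms 1 and 2 apply to each target point separately. $\square$

## VI. Matching Lower Bounds on the Approximation Ratio

This section shows that the constants of Theorem 7 cannot be lowered. We use the following theorem of Dinur, Guruswami, Khot and Regev [17]. For every $\alpha>0$ there is a $k$ such that it is NP-hard to distinguish two kinds of $k$-uniform hypergraphs on $\nu$ vertices:

- *Yes:* some vertex cover has at most $\alpha\nu$ vertices.
- *No:* every vertex cover has at least $(1-\alpha)\nu$ vertices.

**Lane construction:** Take $\rho=1$ and $r=2$. Let $1/\alpha$ and $X$ be large integers, and put $h=\alpha/(2\nu^2)$ and $w=\nu h$. Divide the interval $[0,X]$ of the horizontal axis into *slabs* of width $w$. Divide each slab into $\nu$ *blocks* of width $h$, one for each hypergraph vertex. Divide each block into $2/\alpha$ equal *slots*.

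In each slab, create an *upper target* for every hyperedge and every choice of one slot in each of its $k$ blocks. Divide the slab into equal intervals, one per target, and call their width $g$. Place the targets above the midpoints of these intervals, at height $2+h$.

Surround each target by an obstacle frame, the region between the squares of sides $g/4$ and $g/2$ centered on it. For each chosen slot $I$, cut out of the frame the wedge that has its apex at the target and is spanned by $I\times\{2h\}$.

The *lower targets* are built in the same way, reflected in the axis, but with one target for each single slot. The whole *lane* has rational coordinates and polynomial size. Each upper target has two properties, and the lower targets have their mirror images.

**(P1)** *It is observed from every point of $I\times\{2h\}$, for each of its chosen slots $I$.* The squared distance is at most $w^2+(2-h)^2\le4$. The line of sight drifts horizontally by at most $w$ per unit of height, so it misses the other frames.

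**(P2)** *Any point $(x,y)$, free or not, that sees it within range satisfies $h\le y\le3$, and $x$ is within $wy$ of a chosen slot.* The range forces $y\ge h$. The point lies in the target's outer square or in one of its wedges. In the square, $y>1$ and $x$ lies in the slab. In a wedge, $x$ is within $w|y-2h|\le wy$ of the slot.

The strip $|y|\le0.9$ is free. A free viewpoint of a target lies in a wedge with $|y|\le1.5$, and can move vertically to the axis. Hence $D\le5$.

**Theorem 10.** *Fix $\epsilon>0$ and $c\ge0$, and consider instances with $r=2\rho$ and $D\le5\rho$. It is NP-hard to find a coverage path of length at most $(3-\epsilon)l_{opt}+cr$. For $S=T$, it is NP-hard to find one of length at most $(2-\epsilon)l_{opt}+cr$. Both statements hold even if the output path need not be collision-free.*

**Proof:** Take one lane, with $S=(0,0)$ and $T=(X,0)$.

In the *Yes* case, travel along the line $y=-2h$. In every slab, and for every block $B$ of the vertex cover, go once around the rectangle $B\times[-2h,2h]$. By (P1), all targets are observed. Each rectangle has perimeter $10h$, so
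$$l_{opt}\le(1+10\alpha)X+1.\tag{2}$$

In the *No* case, let $\gamma$ be any $S$-to-$T$ curve that observes all targets. We may assume $l(\gamma)\le5X$. An *excursion* is a maximal subarc of $\gamma$ in the open band $0<y<5$. Project each excursion $e$ to the horizontal axis, and widen the projection by $\alpha\,l(e)$ at both ends. Call a slot *served* if it lies in a widened projection.

By (P2), an upper target is observed at some height $y\in[h,3]$. The excursion containing this viewpoint has $l(e)\ge2\min(y,5-y)\ge y$. A slot has width $\alpha h/2$, and $wy+\alpha h/2\le\alpha y$. Thus one of the target's chosen slots is served.

In each slab, the blocks whose slots are all served form a vertex cover. Otherwise some hyperedge would have an unserved slot in each of its blocks, and the target for that choice would have no served slot. So the widened projections cover at least $(1-\alpha)X$ of $[0,X]$. Widening added at most $2\alpha\,l(\gamma)\le10\alpha X$. Hence the projections themselves cover at least $(1-11\alpha)X$. The same bound holds for the band $-5<y<0$, where every slot is served.

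For a set of $x\in(0,X)$ of measure at least $(1-22\alpha)X$, the curve thus meets the vertical line at $x$ in both bands. For almost every $x$, it meets this line finitely often and crosses it each time. The number of crossings is odd, because the line separates $S$ from $T$. Two crossings therefore force a third. Integrating the number of crossings gives
$$l(\gamma)\ge3(1-22\alpha)X.\tag{3}$$
For small $\alpha$ and large $X$, an algorithm with the stated guarantee would distinguish (2) from (3).

For tours, add a second lane along $y=10$ and take $S=T=(0,0)$. In the *Yes* case, go out along one lane and return along the other, with total length at most $2(1+10\alpha)X+30$. In the *No* case, the projection argument applies to four disjoint bands and gives $l(\gamma)\ge4(1-11\alpha)X$. The ratio of these bounds tends to $2$. $\square$

**Remark:** These instances have $l_{opt}/\rho=O(X)$. The constants $3$ and $2$ are therefore also optimal for running time (B), unless NP has quasi-polynomial time algorithms. Since the lower bound ignores collisions, the range margin in Theorem 8 cannot be dropped.

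## VII. Conclusion

This paper determined the best approximation ratios for limited-range sensory coverage by a disc robot among polygonal obstacles. The threshold is $3$ for $S$-to-$T$ paths and $2$ for closed tours, and it falls to $1$ with arbitrarily small fixed margins in range and clearance. The upper bounds hold in polynomial time for bounded $D/\rho$, and in time quasi-polynomial in $Q$ for bounded $r/\rho$.

Three questions remain open. The first is whether bounded $r/\rho$ alone permits polynomial time. The second is how to bound the number of sensing stops together with the length, since our paths may stop once per target. The third is practical. The guide path algorithms have very large constants, whereas Algorithms 1 and 2 are simple and accept a guide path from any solver. A fast guide path method with a good bound would immediately give a fast coverage planner with a good bound.

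## Appendix: Proof of Lemma 5

In this appendix, constants may depend on $r/\rho$ and $\epsilon$, except those in the final error bound. The algorithm recursively splits the groups into two sets, so that an optimal solution splits with little duplication.

**Triangulating the roadmap:** Cover the disc of radius $6L$ about $S$, which contains $G$, by an array of squares of side $u$, with two spare rings of squares. Through each square draw a horizontal and a vertical segment, each spanning that square and its two neighbors in that direction. By Lemma 3, $G$ has length $O(u)$ near each square. By averaging, the segments can be placed in general position so that each crosses $G$ only $O(1)$ times.

Every inner square is enclosed by four segments of its neighbors. Overlay the segments on $G$, adding one edge if needed to make the result connected. Each face meeting the disc then lies in a $3\times3$ block of squares and has $O(1)$ sides. Put a new vertex in each face and join it to every corner of the face. This gives a triangulation $G^+$, whose dual graph has degree three. Regard $G$ as subdivided at the crossings, and call all other edges *virtual*.

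Every group has Euclidean diameter $O(u)$ by Lemma 3. A segment of this length in the disc meets $O(1)$ faces. Hence there is a constant $\beta$ with the following property.

**(L)** *Two triangles incident with the same vertex of $G$, or with vertices of the same group, have dual distance at most $\beta$.*

Round the edge lengths of $G$ up to multiples of $\epsilon L/|E(G)|$. An optimal walk uses each edge at most twice, so this costs at most $2\epsilon L$. Rescale these lengths to positive integers, and give each virtual edge length $2l(G)+1$. Both $l(G)$ and the size of $G^+$ are polynomial in $2+L/\rho$. Choose $J=\Theta(\log(2+L/\rho))$ with $(3/2)^J>2l(G)$. Put $\delta=\epsilon/J$ and $p=CJ^4$, for a large constant $C$.

**Subproblems:** A subproblem $(\mathcal A,R,\pi,U)$ consists of a set $\mathcal A$ of groups, a set $R$ of *root* vertices of $G$, a partition $\pi$ of $R$, and a set $U\subseteq R$. A *solution* is a multiset of edges of $G$. Viewed as a graph that also contains the roots, it must satisfy four conditions:

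- it meets every group in $\mathcal A$;
- every component contains a root;
- each class of $\pi$ lies in one component;
- its odd-degree vertices are exactly $U$.

The initial subproblem has all the groups and $R=\{S,T\}$ in one class. It has $U=R$ if $S\ne T$, and $U=\emptyset$ otherwise. An Euler walk of any solution is a group walk.

Let $\Gamma$ be an optimal solution of a subproblem with $|R|=O(pJ)$. Its multiplicities are at most two. Suppose its length $w$ is positive, and put $\omega=w/p$. We split $\Gamma$ in four steps.

**Step 1: New roots.** Call an edge *heavy* if its copies in $\Gamma$ have total length more than $\omega$, and *light* otherwise. Let $E_0$ be the multiset of heavy edges. There are at most $p$ distinct ones.

Choose a maximal set of vertices of $\Gamma$ at distance more than $\omega$ from each other and from $R$. The balls of radius $\omega/2$ about them are disjoint, and each contains length at least $\omega/2$ of $\Gamma$. So there are at most $2p$ such vertices. Add them and the endpoints of $E_0$ to $R$, obtaining $R'$ with $|R'|\le|R|+4p$.

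Fix a shortest-path forest $\Phi$ of $G^+$ rooted at $R'$. Every vertex of $\Gamma$ has depth at most $\omega$ in $\Phi$.

**Step 2: Regions.** Assign each light edge of $\Gamma$ to one incident triangle, and weight each triangle by the length assigned to it. By Euler's formula, the duals of the edges outside $\Phi$ consist of a spanning tree of the dual graph and $|R'|-1$ further edges. Fix such a tree, and add weight $\omega$ at both ends of each further edge. Each triangle now has weight at most $6\omega$, and the total weight is $O(pJ\omega)$.

Root this tree and process it upward. Whenever the weight accumulated at a node reaches $2\omega$, delete the edge to its parent and add $\omega$ to the parent. Each deletion removes weight at least $2\omega$ and adds only $\omega$. So there are $M=O(pJ)$ resulting subtrees, which we call *regions*. Each has weight at most $12\omega$, including the additions, and is therefore incident with $O(1)$ deleted or further edges.

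Consider the edges of $G^+$ that have exactly one side in a given region. They form a subgraph with even degrees, and only $O(1)$ of them lie outside $\Phi$. The ones in $\Phi$ are then the sum, modulo two, of the root paths of the endpoints of those $O(1)$ edges.

Define the region's *rim* to be the vertices and edges of these root paths up to depth $\omega$. The rim has length $O(\omega)$ and has no virtual edge. It contains every vertex of $\Gamma$ that is incident both with this region and with another one.

**Step 3: Separating the regions.** Enlarge each region to its $\beta$-neighborhood in the dual graph. The *conflict graph* is the intersection graph of these connected sets.

Any $M'$ regions span $O(M')$ conflicts. We show this by the sampling argument of Clarkson and Shor [18]. For each conflicting pair, fix a connecting dual path of length at most $2\beta$. Retain each of the $M'$ regions independently with probability $\frac12$. Only $O(1)$ regions come within $2\beta$ of the path. With constant probability, the pair is retained and the others among these are not. The two regions then have adjacent cells in the Voronoi partition of the dual graph by the retained regions. These cells are connected, so by planarity there are at most $3M'$ adjacent pairs. Taking expectations proves the claim.

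Lee [19] proved that an intersection graph of connected subgraphs of a planar graph, with $e$ edges, has $O(\sqrt e)$ vertices whose removal leaves components with at most two thirds of the vertices. Apply this recursively until each component has at most $p/120$ regions. By the claim, this removes $O(M/\sqrt p)=O(J\sqrt p)$ *separator regions*.

Each remaining component carries length at most $w/10$ of $\Gamma$. Distribute the components between two *sides*, each carrying at most $0.6w$. Let $E_1$, $E_2$ and $Z$ be the multisets of light edges assigned to side 1, side 2 and the separator. Let $Y\subseteq\Phi$ be the union of the separator rims. Then
$$\Gamma=E_0+E_1+E_2+Z,\qquad l(Z)+l(Y)=O(J\sqrt p\,\omega)\le\delta w/4\tag{4}$$
for large $C$. By (L), no vertex of $G$ is incident with both sides. This gives the following property.

**(S)** *For $i=1,2$, a vertex incident both with $E_i$ and with $\Gamma-E_i$ lies in $R'$ or on $Y$.*

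**Step 4: Splitting the solution.** Define
$$\Gamma_1=E_1+Z+Y_1,\qquad \Gamma_2=E_2+2Z+Y_2 .$$
Here $Y_i$ takes each edge of $Y$ once or twice, so that only vertices of $R'$ have odd degree in $\Gamma_i$. This is possible because, by (S), the odd vertices of $E_1+Z$ and of $E_2$ lie in $R'$ or on $Y$. Their parities can be corrected along $Y$, from the leaves to the roots. By (4),
$$l(\Gamma_i)\le\tfrac23w,\qquad l(E_0)+l(\Gamma_1)+l(\Gamma_2)\le(1+\delta)w.\tag{5}$$

Let $\mathcal A_1$ consist of the groups of $\mathcal A$ having a vertex incident with side 1, and let $\mathcal A_2$ be the rest. By (L), no group of $\mathcal A_1$ is incident with side 2. Thus each group of $\mathcal A_i$ meets $R'$ or $E_i+Z$.

Every component of $\Gamma_i$ contains a vertex of $R'$. Indeed, follow $\Gamma$ from a vertex of $E_i+Z$ toward $R$. By (S), we reach $R'$ or $Y$ before leaving $E_i+Z$, and $Y$ leads to $R'$. Let $\pi_i$ be the partition of $R'$ by the components of $\Gamma_i$, and $U_i$ the set of odd vertices of $\Gamma_i$. Then $\Gamma_i$ solves the subproblem $P_i=(\mathcal A_i,R',\pi_i,U_i)$.

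Conversely, $E_0$ together with *any* solutions of $P_1$ and $P_2$ solves the original subproblem. All groups are met. For the parities, note that
$$E_0+\Gamma_1+\Gamma_2=\Gamma+2Z+Y_1+Y_2 .$$
So $Y_1+Y_2$ has even degree outside $R'$. It lies in a forest with one root per tree, hence all its multiplicities are even. The odd vertices of $E_0$, together with $U_1$ and $U_2$, therefore sum to $U$ modulo two.

For connectivity, take a path of $\Gamma$ between two vertices of $R'$. It splits into heavy edges, stretches in $E_1+Z$ and stretches in $E_2$. By (S), each stretch ends in $R'$ or on $Y$. A vertex of $Y$ is joined to its root in both $\Gamma_1$ and $\Gamma_2$. The two vertices are thus linked by a chain of heavy edges and classes of $\pi_1$ and $\pi_2$. So the combined solution connects every class of $\pi$, and connects every vertex of $R'$ to $R$.

**The algorithm:** At level $0$, test the empty solution. At level $j\ge1$, test it too, and also enumerate all choices of $E_0$, $R'$, the deleted tree edges, the sides and separator, and $\pi_1,\pi_2,U_1,U_2$, within the size bounds above. The forest $\Phi$ and the dual tree are fixed as functions of $R'$. Each choice therefore determines $P_1$ and $P_2$. Solve these at level $j-1$, add $E_0$, and return the shortest result that is a solution.

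By (5) and induction, level $j$ finds a solution of length at most $(1+\delta)^jw$ whenever the optimum $w$ is less than $(3/2)^j$. We start at level $J$, where $(1+\delta)^J\le e^{\epsilon}$. Every subproblem then has at most $2+4pJ$ roots, as was assumed. Together with the rounding error, this gives the stated length.

A choice is described by $O(pJ^2)$ bits, and the recursion has depth $J$. The running time is $2^{O(pJ^3)}n^{O(1)}=2^{O(J^7)}n^{O(1)}$. $\square$
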